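# Extrapolation Estimation with More Mismeasured Covariates than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a convex loss when $p$ covariates carry normal measurement errors. The coefficients need not be sparse, and the covariates have an unknown sub-Gaussian distribution. We show that every coefficient can be estimated consistently from $n$ observations whenever $p\le n^{1+o(1)}$. The result covers linear, logistic, Poisson, quantile, expectile and relative error regression, and allows the model to be misspecified. The estimator extrapolates to $\lambda=-1$ twice: once to remove the measurement error, and once, through complex weights on the observations, to remove the bias caused by sampling error. For quantile regression with a conditional distribution function of smoothness $\beta>1$, we prove that the minimax mean squared error is of exact order $\min\{1,\log(e+p/n)/\log n\}^{\beta}$ for all $n$ and $p$. For both quantile and logistic regression, the condition $p\le n^{1+o(1)}$ is also necessary for uniform consistency.

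*Keywords:* Measurement error; Simulation and extrapolation; High dimension; Minimax rate

*MSC:* primary 62J02; secondary 62C20

## 1. Introduction

In the classical measurement error model, a covariate $X\in\mathbb R^p$ is seen only through $Z=X+U$, where $U\sim N(0,\Sigma_u)$ and $\Sigma_u$ is known. The SIMEX method of Cook and Stefanski (1994) adds further noise with covariance $\lambda\Sigma_u$, follows the estimate as $\lambda$ varies, and continues the trend to $\lambda=-1$. Ayub and Song (2021) observed that the added noise can be integrated out of the target function before it is minimized. This treats many regression criteria by one recipe, with no model for the distribution of $X$.

Their theory keeps $p$ fixed, and their final limit theorem assumes a known extrapolation function. We ask how far a general correction of this kind can go. How many mismeasured covariates can be handled, and with what accuracy, if neither the extrapolation function nor the distribution of $X$ is known?

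The answer is governed by

$$\varrho_{n,p}=\min\Big\{1,\ \frac{\log(e+p/n)}{\log n}\Big\}.\tag{1.1}$$

For a convex loss whose conditional score has smoothness $\beta>1$, we construct an estimator with mean squared error $O(\varrho_{n,p}^{\beta})$ in every direction. For quantile regression, no estimator does better. Thus the minimax rate with $p=100n$ covariates is the same as with two. Uniform consistency remains possible up to $p=n^{1+o(1)}$ and fails beyond that.

For fixed $p$, logarithmic rates are familiar from normal deconvolution (Carroll and Hall, 1988; Fan, 1991), and Wang et al. (2012) gave a consistent corrected loss for quantile regression. For large $p$, corrections of the coefficients have mostly relied on sparsity (Loh and Wainwright, 2012; Datta and Zou, 2017; Nghiem and Potgieter, 2019). Dang et al. (2027) avoid sparsity, but study prediction in a Gaussian linear model with vanishing errors.

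The closest results without sparsity concern error-free covariates. In the linear model, Kong and Valiant (2018) estimate the explained variance from fewer than $p$ observations by polynomial approximation, and Verzelen and Gassiat (2018) show that this is impossible when $p\ge n^{1+\delta}$. Lu (2026) determines the minimax exponent for a linear functional when $p$ is proportional to $n$. For nonlinear models in that regime, the methods of Sur and Candès (2019), Kong and Valiant (2018) and Chen et al. (2024) rest on Gaussian or Gaussian-like designs. The general bias reduction of Koltchinskii and Zhilova (2021) applies to smooth functionals in normal models of dimension $n^\alpha$, $\alpha<1$. To our knowledge, consistency for general convex losses and general sub-Gaussian designs with $p\ge n$ is new even when $\Sigma_u=0$.

Section 2 explains the difficulty and the second extrapolation through examples. Section 3 gives the algorithm and the theorems, and Section 4 discusses their scope. The proofs are in the Appendix.

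## 2. Motivating Examples

Let $\psi(y,t)$ be the derivative in $t$ of a convex loss, so that $\psi$ is nondecreasing in $t$. The parameter $\theta_0$ is the root of

$$S(\theta)=E[X\psi(Y,X^T\theta)].$$

**Example 1 (Mean Regression).** If $E(Y|X)=m(X^T\theta_0)$ with $m$ increasing, take $\psi(y,t)=m(t)-y$. This includes linear, exponential, Poisson and logistic regression. In the linear case, the target function of Ayub and Song (2021) at $\lambda=-1$ is

$$n^{-1}\sum_{i=1}^n(Y_i-Z_i^T\theta)^2-\theta^T\Sigma_u\theta .$$

It is unbiased for the error-free risk at each fixed $\theta$. Yet it is unbounded below when $p>n$ and $\Sigma_u$ is nonsingular. An exact correction of the target function is therefore not enough.

**Example 2 (Quantile, Expectile and Relative Error Regression).** The quantile and expectile scores are $I(y\le t)-\tau$ and $|\tau-I(y\le t)|(t-y)$. The least product and least absolute relative error scores are $e^t/y-ye^{-t}$ and $\operatorname{sign}(t-\log y)(e^t/y+ye^{-t})$. For the three nonsmooth scores, $\lambda=-1$ cannot be substituted directly. It can be substituted in any polynomial $f$. Indeed, let $V\sim N(0,\Sigma_u)$ be independent noise and put $W=Z+\mathbf iV$, where $\mathbf i^2=-1$. Then

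$$E[f(W)\mid X,Y]=f(X),\tag{2.1}$$

because the law of $U+\mathbf iV$ is invariant under multiplication by $e^{\mathbf i\varphi}$. This identity is due to Stefanski (1989); see also Stefanski and Cook (1995).

**Example 3 (Sampling Error).** Let $a=E(YX)$. Estimate it by $\hat a=n^{-1}\sum_i\omega_iY_iZ_i$, using independent random weights with $E\omega=1$ and $E(\omega-1)^2=\lambda$. Then

$$E\,\hat a^T\hat a=(1-n^{-1})\,a^Ta+(1+\lambda)\,n^{-1}E(Y^2Z^TZ).$$

For the ordinary mean, $\lambda=0$ and the bias has order $p/n$. This term vanishes at $\lambda=-1$, just as measurement error bias does. That value is attained by

$$\omega=2e^{\mathbf i\varphi},\qquad \varphi\text{ having density }(1+\cos\varphi)/(2\pi)\text{ on }[-\pi,\pi].$$

In fact these bounded weights satisfy

$$E\omega=1,\qquad E\omega^j=0\quad(j\ge2).\tag{2.2}$$

In any product of weighted sample means, every term that uses an observation twice therefore has expectation zero.

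Identities (2.1) and (2.2) remove both kinds of bias from polynomials in the moments of $(X,Y)$. It remains to approximate $\theta_0$ by such a polynomial, with a degree that does not depend on $p$, and to control the variance.

## 3. Extrapolation Estimation in High-Dimensional Regression

We observe $(Y_i,Z_i)$, $i=1,\dots,n$. The pairs $(X_i,Y_i)$ are i.i.d. with law $P$, and the errors $U_i$ are i.i.d. and independent of them. The score $\psi$ is known, measurable and nondecreasing in $t$. It satisfies $|\psi(y,t)|\le b(y)e^{K|t|}$ for a known function $b\ge1$ and a constant $K\ge1$.

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. For complex vectors, $a^Ta'$ involves no conjugation.

The polynomials we need are indexed by finite rooted trees. Each node $u$ carries a real function $c_u(y)$ with $|c_u|\le b$. If $u$ has children $u_1,\dots,u_k$, where $k=k_u\ge0$, its value is

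$$a_u=\frac1{\sqrt{k!}}\,E\Big[c_u(Y)\,X\prod_{l=1}^kX^Ta_{u_l}\Big].\tag{3.1}$$

The value of the tree is the value of its root. A leaf has height $s_u=1$, and any other node has height one more than its highest child. The *size* of the tree is $\sum_u(1+\log s_u)$.

A *tree polynomial of size at most $D$* is a linear combination of at most $e^D$ trees, each of size at most $D$, with real coefficients bounded by $e^D$. The trees and coefficients do not depend on $P$ or $p$. Its value is a vector $a=a(P)\in\mathbb R^p$.

---

**Double Extrapolation Algorithm**

1. Put $D=c_*\log n/\log(e+p/n)$ for a small constant $c_*$. Take the tree polynomial of size at most $D$ supplied by Lemma 3 in the Appendix. It encodes approximate Newton steps for solving $S(\theta)=0$ and does not involve the data.

2. Draw $W_i=Z_i+\mathbf iV_i$ and $\omega_i$ once for each observation, independently. Choose disjoint batches $I_1,I_2,\dots$ of sizes $n_s=\lfloor n/(2s^2)\rfloor$.

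3. Evaluate each tree from its leaves upward. At a node of height $s$, use
$$\hat a_u=\frac1{n_s}\sum_{i\in I_s}\zeta_{u,i},\qquad \zeta_{u,i}=\frac{\omega_i\,c_u(Y_i)}{\sqrt{k!}}\;W_i\prod_{l=1}^kW_i^T\hat a_{u_l}.\tag{3.2}$$

4. Let $\hat a$ be the corresponding linear combination of root values, and report $\hat\theta_n=\operatorname{Re}\hat a$. If $n$ or $D$ is below a fixed constant, report $0$.

---

Given the values $c_u(Y_i)$, this takes $O(De^Dnp)=O(n^{9/8}p\log n)$ arithmetic operations. In the spirit of Ayub and Song (2021), the simulation can be removed by taking the conditional expectation of $\hat\theta_n$ given the data. This cannot increase the mean squared error.

To state the conditions, let

$$g(x,t)=E[\psi(Y,t)\mid X=x],\qquad H(\theta)=E[XX^Tg'(X,X^T\theta)],$$

where derivatives of $g$ are taken in $t$. Fix $\beta>1$, and let $\bar\beta$ be the largest integer strictly below $\beta$.

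**(C1)** $\|\Sigma_u\|\le K^2$. For all $q\ge1$ and all unit vectors $v$, we have $\|v^TX\|_q\le K\sqrt q$ and $\|b(Y)\|_q\le e^{Kq}$.

**(C2)** There is a function $B$ with $\|B(X)\|_2\le K$ such that, for all $t$, $0\le j\le\bar\beta$ and $|z|\le1$,
$$|g^{(j)}(x,t)|\le B(x)e^{K|t|},\qquad |g^{(\bar\beta)}(x,t+z)-g^{(\bar\beta)}(x,t)|\le B(x)e^{K|t|}|z|^{\beta-\bar\beta}.$$

**(C3)** $S(\theta_0)=0$ for some $\theta_0$ with $|\theta_0|\le K$ and $H(\theta_0)\succeq K^{-1}I$.

Denote this class of laws by $\mathcal P_p(\beta,K)$. Condition (C1) does not require independent coordinates or a density for $X$. The matrix $\Sigma_u$ may be singular, so an intercept and error-free covariates are allowed. Condition (C2) concerns the conditional mean of the score, so $\psi$ itself may jump. For quantile regression it is a Hölder condition on the conditional distribution function in the response variable. For the four models named in Example 1, it follows from (C1) for every $\beta$, after enlarging $K$. No smoothness in $x$ is assumed.

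**Theorem 1.** *There is a constant $C$, depending only on $\beta$ and $K$, such that for all $n\ge2$ and $p\ge1$,*

$$\sup_{P\in\mathcal P_p(\beta,K)}\ \sup_{|v|=1}\ E\{v^T(\hat\theta_n-\theta_0)\}^2\le C\varrho_{n,p}^{\beta}.$$

*In particular, the estimator is uniformly consistent in every direction if $\limsup\log p/\log n\le1$.*

The bound cannot be improved in any range of $(n,p)$, even for a correctly specified model. Fix $\tau\in(0,1)$ and take the quantile score with $b\equiv1$. Let $\mathcal Q_p$ consist of the laws in $\mathcal P_p(\beta,K)$ for which $P(Y\le X^T\theta_0\mid X)=\tau$. Write $\theta_{01}$ for the first coordinate of $\theta_0$.

**Theorem 2.** *Let $\Sigma_u=\sigma^2I$ with $\sigma>0$, and let $K\ge K_0(\beta,\tau,\sigma)$. There are constants $c,C>0$, not depending on $n$ or $p$, such that for all $n,p\ge2$,*

$$c\,\varrho_{n,p}^{\beta}\le\inf_{T}\ \sup_{P\in\mathcal Q_p}E(T-\theta_{01})^2\le C\varrho_{n,p}^{\beta},$$

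*where the infimum is over all estimators.*

The limit on the dimension is not caused by the jump in the quantile score. Let $\Lambda(t)=1/(1+e^{-t})$ and $\psi(y,t)=\Lambda(t)-y$ for $y\in\{0,1\}$, again with $b\equiv1$. Let $\mathcal L_p$ consist of the laws in $\mathcal P_p(2,K)$ for which $P(Y=1\mid X)=\Lambda(X^T\theta_0)$.

**Theorem 3.** *Let $\Sigma_u=\sigma^2I$ with $\sigma>0$, let $K\ge K_0(\sigma)$, and let $p=p_n\ge2$. An estimator of $\theta_{01}$ that is uniformly consistent over $\mathcal L_p$ exists if and only if $\limsup\log p/\log n\le1$.*

## 4. Discussion

Formula (1.1) has a heuristic reading. The linear predictor must be formed with an estimated coefficient vector, and this adds noise with variance of order $p/n$. High dimension therefore acts like further measurement error. At that noise level about $1/\varrho_{n,p}$ moments of the predictor can be recovered, and they resolve a sub-Gaussian distribution down to the scale $\varrho_{n,p}^{1/2}$.

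Several tools in the proofs have earlier sources. Polynomial approximation, paired with moment matching for lower bounds, goes back to Lepski et al. (1999). Chains of inner products of distinct observations appear in Robins et al. (2008) and Kong and Valiant (2018), and tree expansions of iterative algorithms appear in Bayati et al. (2015). Kane et al. (2012) use random complex multipliers to cancel unwanted terms when counting subgraphs. The hidden direction in Lemma 4 and its Hermite calculation follow Diakonikolas et al. (2017). The main new steps are Lemmas 1 and 3. The first bounds the stochastic error without any factor of the form $D^D$. The second solves the nonlinear equation $S(\theta)=0$ at the same order of polynomial degree as is used to approximate the score once.

The results have limits. The estimator uses $\beta$ and $K$, its constants are large, and we have not studied it numerically. For smooth scores such as the logistic one, we do not claim that the rate in Theorem 1 is sharp. The sine and Walsh regressions of Ayub and Song (2021) are not covered, since the first has no monotone score and the second has a pairwise loss.

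## 5. Appendix

Constants $c,C$ may change from line to line. They depend only on $\beta$ and $K$, and in the lower bounds also on $\tau$ and $\sigma$. Put $\gamma=1+p/n$.

**Lemma 1.** *Assume (C1). There are $c_0,n_0,C$ such that the following holds for $n\ge n_0$ and $1\le D\le c_0\log n$. For every tree polynomial of size at most $D$ and every unit vector $v$,*

$$\|v^T(\hat a-a)\|_2\le(C\gamma)^Dn^{-3/8}.$$

*Proof.* At the cost of a factor $e^{2D}$, it suffices to treat one tree. It has at most $D$ nodes, and the batches it uses satisfy $n_s\ge n/(4s^2)\ge n/(4D^2)$.

*Step 1: one summand.* Consider a node with $k$ children, and replace their values by deterministic unit vectors in $\mathbb C^p$. Let $\zeta$ be the summand in (3.2). For $q\ge2$ and unit $w\in\mathbb C^p$, (C1) gives $\|w^TW\|_q\le C\sqrt q$ and $\|W\|_q\le C\sqrt{pq}$. By Hölder's inequality,

$$\|w^T\zeta\|_q+p^{-1/2}\|\zeta\|_q\le \frac{4e^{2Kq}\{Cq(k+1)\}^{(k+1)/2}}{\sqrt{k!}}\le e^{C_1q(k+1)}.\tag{5.1}$$

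Choose $c_0$ so small that the right side is at most $n^{1/16}$ whenever $q(k+1)\le16D$. By (2.1) and (2.2), $E\zeta$ is the multilinear map (3.1) applied to the inputs. That map therefore has norm at most $e^{2C_1(k+1)}$.

*Step 2: lengths of the estimated vectors.* We use the moment form of Talagrand's inequality (Giné et al., 2000, Proposition 3.1). For i.i.d. vectors in a Euclidean space and $q\ge2$, it gives, with a universal constant,

$$\Big\|\sum_{i=1}^m(\zeta_i-E\zeta_i)\Big\|_q\le C\Big\{\sqrt m\,\|\zeta\|_2+\sqrt{qm}\sup_{|w|=1}\|w^T\zeta\|_2+q\,m^{1/q}\|\zeta\|_q\Big\}.$$

Take $m=n_s$, where $s=s_u$, and $16\le q\le16D/(k+1)$. For unit inputs and $n\ge n_0$, (5.1) yields

$$\|\hat a_u\|_q\le C^{k+1}\big(1+\sqrt{p/m}+\sqrt{q/m}\big)+C\sqrt{p/m}\;q\,m^{-7/16}n^{1/16}\le A_u,\tag{5.2}$$

where $A_u=C_2^{k_u+1}s_u\sqrt\gamma$ and $C_2\ge\max(2,e^{2C_1})$ is a large constant. The same bound holds if one summand is deleted from $\hat a_u$.

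Now restore the actual inputs, which are independent of batch $s_u$. Let $d_u$ be the number of nodes in the subtree rooted at $u$. Apply (5.2) conditionally on the inputs, and then apply Hölder's inequality to the product of their lengths. Induction on the height gives

$$\|\hat a_u\|_{16D/d_u}\le\prod_{u'\text{ in the subtree of }u}A_{u'}.\tag{5.3}$$

Let $\Pi$ be the product of $A_u$ over the whole tree. The definition of size gives $\Pi\le(C\gamma)^D$.

*Step 3: replacing one layer at a time.* Evaluate the tree using (3.2) at heights at most $s$ and (3.1) at greater heights. Let $M_s$ be $v^T$ times the result. Then $M_0=v^Ta$, and $M_s=v^T\hat a$ when $s$ is the height of the root.

Let $\partial_s$ be the set of maximal nodes among those of height at most $s$. We have $M_s=T_s(\hat a_u:u\in\partial_s)$, where $T_s$ is a deterministic multilinear form of norm at most $\prod_{s_u>s}A_u$. By (5.3) and Hölder's inequality, $\|M_s\|_2\le\Pi$.

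Let $\mathcal F_s$ be generated by the first $s$ batches, including their simulated variables. Suppose that $r$ nodes have height $s$, and put $m=n_s$. Expand $M_s$ over the sample indices at these nodes. By (2.2), terms with a repeated index have conditional mean zero. Hence

$$E(M_s\mid\mathcal F_{s-1})=\frac{m(m-1)\cdots(m-r+1)}{m^r}\,M_{s-1}.\tag{5.4}$$

The factor differs from one by at most $D^2/m$.

To bound the conditional variance, fix $\mathcal F_{s-1}$. By homogeneity, assume for the moment that $T_s$ has norm at most one and that the values at $\partial_{s-1}$ are unit vectors. A superscript $-i$ denotes deletion of the summands belonging to $i\in I_s$. The Efron–Stein inequality bounds the variance by $\sum_iE|M_s-M_s^{-i}|^2$.

Substitute $\hat a_u=\hat a_u^{-i}+\zeta_{u,i}/m$ at the nodes of height $s$. Then $M_s-M_s^{-i}$ is a sum over the nonempty sets $G$ of these nodes at which $\zeta_{u,i}/m$ is chosen. Put $A=\prod_{s_u=s}A_u$. We apply Hölder's inequality with exponents $16D/(k_u+1)$, which is allowed because $\sum_{s_u=s}(k_u+1)\le D$.

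- If $G=\{u\}$, the term is $w^T\zeta_{u,i}/m$. Here $w$ is independent of observation $i$, and $|w|$ is at most the product of the $|\hat a_{u'}^{-i}|$ over the other nodes of height $s$. By (5.1) with $q=2$ and (5.2), its $L^2$ norm is at most $A/m$.
- If $|G|\ge2$, bound the term by the product of the lengths of its arguments. Each $u\in G$ contributes at most $\sqrt p\,n^{1/16}/m\le A_un^{1/16}m^{-1/2}$. The $L^2$ norm is therefore at most $An^{1/8}/m$.

The conditional standard deviation is thus at most $2^DAn^{1/8}m^{-1/2}$. Undo the normalization and use (5.3) and (5.4) to obtain

$$\|M_s-M_{s-1}\|_2\le\Pi\,\big(D^2/m+2^Dn^{1/8}m^{-1/2}\big).$$

Summing over at most $D$ heights proves the lemma. $\square$

We next record three consequences of the conditions. First, $H$ is the derivative of $S$. Second, by (C1), (C2) and Hölder's inequality, for $|\theta|,|\theta'|\le2K$,

$$0\preceq H(\theta)\preceq CI,\qquad \|H(\theta)-H(\theta')\|\le C|\theta-\theta'|^{\min(1,\beta-1)}.\tag{5.5}$$

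Third, (C3) and (5.5) give $H\succeq(2K)^{-1}I$ on a ball of fixed radius about $\theta_0$. Integrating along a segment, for $|\theta-\theta_0|\le K$,

$$S(\theta)=\bar H(\theta)(\theta-\theta_0),\qquad cI\preceq\bar H(\theta)\preceq CI.\tag{5.6}$$

Together with the monotonicity of $S$, this also shows that $\theta_0$ is unique. In the next two lemmas, all bounds are uniform over $p$ and $P\in\mathcal P_p(\beta,K)$.

**Lemma 2.** *Let $\theta=\Delta_1+\dots+\Delta_J$ satisfy $|\theta|\le2K$. Suppose that $\Delta_j$ is a tree polynomial of size at most $D_j$, where $D_j\ge j$, and that $|\Delta_j|\le r_j$. For $0<h\le\min(1/e,1/J)$, put*

$$\Gamma(h)=C\Big\{h^{-2}\Big(1+\sum_j2^jr_j^2D_j\Big)+\log(1/h)\sum_jD_j\Big\}.$$

*(i) There is a tree polynomial $\tilde S$ of size at most $\Gamma(h)$ with $|\tilde S-S(\theta)|\le Ch^\beta$.*

*(ii) There is a real symmetric matrix $\tilde H=\tilde H(P)$ with $\|\tilde H-H(\theta)\|\le Ch^{\beta-1}$. If $a$ is a tree polynomial of size at most $A$, then $\tilde H^la$ is a tree polynomial of size at most $2\{A+l\Gamma(h)\}+l^2$.*

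*The constants do not depend on $J$, $r_j$ or $D_j$.*

*Proof. Step 1: smoothing.* Let $\mathcal K$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. With $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$, define

$$\psi_h(y,t)=\int_{|z|\le1+\log(1/h)}\psi(y,z)\,\mathcal K_h(t-z)\,dz .$$

The envelope of $\psi$ gives a representation

$$\psi_h(y,t)=\int_{|\nu|\le1/h}e^{\mathbf i\nu t}f(y,\nu)\,d\nu,\qquad\int|f(y,\nu)|\,d\nu\le b(y)h^{-C_3}.\tag{5.7}$$

Its conditional mean $g_h$ is the same transform of $g$. For $\iota=0,1$,

$$|g_h^{(\iota)}(x,t)-g^{(\iota)}(x,t)|\le CB(x)e^{C|t|}h^{\beta-\iota}.\tag{5.8}$$

To see this when $|t|\le\log(1/h)$, subtract from the truncated $g$ its Taylor polynomial of degree $\bar\beta$ at $t$. Convolution with $\mathcal K_h$ reproduces that polynomial. By (C2), the range $|z-t|\le1$ contributes the stated bound. The other range contributes at most $B(x)e^{K|t|}O(h^M)$ for every $M$, since $\mathcal K$ is Schwartz. When $|t|>\log(1/h)$, both terms on the left of (5.8) are at most $CB(x)(h^{-K-1}+e^{K|t|})$, and the bound follows from $h^{-1}<e^{|t|}$.

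*Step 2: a separate degree for each increment.* Put

$$k_j=\big\lceil C_4\{2^jr_j^2h^{-2}+\log(1/h)\}\big\rceil,\qquad \Psi_\iota(y,t_1,\dots,t_J)=\sum_{\alpha:\ 0\le\alpha_j<k_j}\psi_h^{(|\alpha|+\iota)}(y,0)\frac{t^\alpha}{\alpha!}.$$

This replaces each factor $e^{\mathbf i\nu t_j}$ in (5.7) by its Taylor polynomial. Hence

$$\Big|\Psi_\iota-\psi_h^{(\iota)}\Big(y,\sum_jt_j\Big)\Big|\le b(y)h^{-C_3-1}\Big\{\prod_j(1+R_j)-1\Big\},\qquad R_j=\frac{|t_j/h|^{k_j}}{k_j!}.$$

Set $t_j=X^T\Delta_j$ and $q_j=2^{j+1}$. For large $C_4$, (C1) gives

$$\|R_j\|_{q_j}\le\Big(\frac{eKr_j\sqrt{q_j}}{h\sqrt{k_j}}\Big)^{k_j}\le e^{-k_j}\le h^{C_4}.$$

Since $\sum1/q_j\le1/2$ and $J\le1/h$, the expression in braces has $L^2$ norm at most $(1+h^{C_4})^J-1\le h^{C_3+1+\beta}$.

Define $\tilde S=E[X\Psi_0]$ and $\tilde H=E[XX^T\Psi_1]$, evaluated at $y=Y$ and these $t_j$. Test against unit vectors and use (5.8), (C1) and Hölder's inequality. This gives both error bounds.

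*Step 3: sizes.* Put $N=\sum_jk_jD_j$, so that $\Gamma(h)$ dominates any fixed multiple of $h^{-2}+N$ when its constant is large. The term $\alpha$ of $\tilde S$ has the form (3.1), with $\alpha_j$ children equal to $\Delta_j$. In $\tilde Ha$ there is one further child, equal to $a$. By (5.7), the function $h^{C_3+|\alpha|+\iota}\psi_h^{(|\alpha|+\iota)}(y,0)$ is an admissible label for the new root.

With $x=\sqrt N/h$, the coefficient of this term is

$$\frac{h^{-C_3-|\alpha|-\iota}\sqrt{(|\alpha|+\iota)!}}{\alpha!}\le h^{-C_3}\frac{x^{|\alpha|+1}}{\alpha!}\le h^{-C_3}e^{2x+N}\le e^{C(h^{-2}+N)}.$$

The middle inequality uses $x^{\alpha_j}/\alpha_j!\le2^{j\alpha_j}\exp(2^{-j}x)$ and $D_j\ge j$.

There are at most $e^N$ indices $\alpha$. Expanding the $\Delta_j$ into trees multiplies the number of terms, and the coefficients, by at most $e^N$. The attached trees have total size at most $N$, and the new root adds at most $1+\log(N+1)$. This proves (i).

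For (ii), write $\Gamma=\Gamma(h)$. The same counts show that $\tilde H^la$ has at most $e^{A+l\Gamma}$ terms, with coefficients bounded by $e^{A+l\Gamma}$. Each tree has at most $A+l\Gamma$ nodes, so its size is at most $A+l\Gamma+l\log(A+l\Gamma)$. Finally, $l\log z\le2l\sqrt z\le l^2+z$. $\square$

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is a tree polynomial $a$ of size at most $C_5\epsilon^{-2/\beta}$ with $|a-\theta_0|\le\epsilon$.*

*Proof.* Put $\delta=(\beta-1)/(2\beta)$ and $\varkappa=1+\delta/2$, so that $1<\varkappa<\beta$. Let $\epsilon_*$ be a small constant. Choose $\eta\in(0,1]$ with $\eta\|H(\theta)\|\le1/2$ for $|\theta|\le2K$.

*Starting point.* Begin at $\theta=0$ and repeat the step $\theta\mapsto\theta-\eta\tilde S$, using Lemma 2 with $J=1$ and a small fixed $h$. By (5.6), an error $z\le K$ is replaced by at most $(1-c)z+Ch^\beta$. A bounded number of steps gives a tree polynomial $\theta^{(1)}$ of bounded size $D_1$ with $|\theta^{(1)}-\theta_0|\le\epsilon_*^\varkappa$.

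This settles the case $\epsilon\ge\epsilon_*^\varkappa$. Otherwise choose $J$ and $\epsilon_1\in[\epsilon_*^\varkappa,\epsilon_*]$ so that the sequence $\epsilon_{j+1}=\epsilon_j^\varkappa$ ends at $\epsilon_J=\epsilon$.

*Newton steps.* Suppose that $\theta^{(i)}=\Delta_1+\dots+\Delta_i$ is within $\epsilon_i$ of $\theta_0$ for each $i\le j$. We may take $r_1=2K$ and $r_i=2\epsilon_{i-1}$ for $i\ge2$. Put $h=c_1\epsilon_{j+1}^{1/\beta}$, with $c_1\le1$ a small constant.

Apply Lemma 2 at $\theta^{(j)}$, using bandwidth $h$ for $\tilde S$ and bandwidth $\sqrt h$ for $\tilde H$. Both are admissible if $\epsilon_*$ is small. Writing $H_0=H(\theta_0)$ and using (5.5), we get

$$\|\tilde H-H_0\|\le C\epsilon_j^\delta,\qquad|\tilde S-H_0(\theta^{(j)}-\theta_0)|\le C\epsilon_j^{1+\delta}+Ch^\beta .$$

Let $m=\lceil C\log(1/\epsilon_j)\rceil$, and define

$$Q=\eta\sum_{l=0}^{m-1}(I-\eta\tilde H)^l,\qquad\Delta_{j+1}=-Q\tilde S .$$

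For small $\epsilon_*$ we have $(2K)^{-1}I\preceq\tilde H\preceq\eta^{-1}I$. Hence $\|Q\|\le2K$ and $\|I-QH_0\|\le C\epsilon_j^\delta$. It follows that

$$|\theta^{(j+1)}-\theta_0|\le C\epsilon_j^{1+\delta}+Ch^\beta\le\epsilon_{j+1}$$

when $c_1$ and $\epsilon_*$ are small. These choices do not depend on the sizes $D_i$.

*Sizes.* The matrix $Q$ is a polynomial in $\tilde H$ of degree less than $m$, with coefficients bounded by $2^m$. By Lemma 2, $\Delta_{j+1}$ has size at most $C\{\Gamma(h)+m\Gamma(\sqrt h)+m^2\}$. Since $m\le C/h$, we may take

$$D_{j+1}=C\Big\{\epsilon_{j+1}^{-2/\beta}\Big(1+\sum_{i\le j}2^ir_i^2D_i\Big)+\log^2(1/\epsilon_j)\sum_{i\le j}D_i\Big\},$$

which is at least $j+1$. Put $x_i=D_i\epsilon_i^{2/\beta}$. For $i\ge2$,

$$2^ir_i^2D_i=2^{i+2}\epsilon_{i-1}^{2-2\varkappa/\beta}x_i .$$

For $i\le j$,

$$\epsilon_{j+1}^{2/\beta}\log^2(1/\epsilon_j)D_i\le\epsilon_j^{2(\varkappa-1)/\beta}\log^2(1/\epsilon_j)\,x_i\le C\epsilon_i^{(\varkappa-1)/\beta}x_i .$$

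The exponents $2-2\varkappa/\beta$ and $(\varkappa-1)/\beta$ are positive, and $\epsilon_i$ decreases doubly exponentially. Therefore

$$x_{j+1}\le C+\sum_{i\le j}w_ix_i,\qquad w_i\ge0,\quad\sum_iw_i\le C.$$

The discrete Gronwall inequality gives $x_j\le C$ for all $j$. Thus $\theta^{(J)}$ has size at most $\max_jD_j+\log J\le C_5\epsilon^{-2/\beta}$. $\square$

*Proof of Theorem 1.* Choose $c_*\le\min(c_0,1/8)$ so small that the factor $(C\gamma)^D$ in Lemma 1 is at most $n^{1/8}$. If $n<n_0$ or $D\le\max(1,C_5)$, then $\varrho_{n,p}$ is bounded below and the estimator $0$ suffices. Otherwise apply Lemma 3 with $\epsilon=(C_5/D)^{\beta/2}$. Since $a$ is real, Lemma 1 gives

$$\|v^T(\hat\theta_n-\theta_0)\|_2\le n^{-1/4}+(C_5/D)^{\beta/2}\le C\varrho_{n,p}^{\beta/2}.\qquad\square$$

Both lower bounds use the same embedding. Let $\pi$ be a law of three real variables $(X_1,\xi,Y)$, and put $d=p-1$. For a unit vector $w\in\mathbb R^d$, set

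$$X=(X_1,X'),\qquad X'=\xi w+(I-ww^T)G,\tag{5.9}$$

where $G\sim N(0,I_d)$ is independent of $(X_1,\xi,Y)$. We give the statistician $X_1$ without error, which can only help. An observation is then $(X_1,Y,Z')$, where $Z'$ is $X'$ plus $N(0,\sigma^2I_d)$ noise. Write $\phi_v$ for the $N(0,v)$ density.

**Lemma 4.** *Suppose that $E\exp\{\xi^2/(2+\sigma^2)\}\le C$ under two laws $\pi_+$ and $\pi_-$. Suppose also that $E[\xi^jf(X_1,Y)]$ is the same under both, for all bounded $f$ and all $0\le j<k$. Draw $w$ uniformly from the sphere, and then draw $n$ observations from (5.9). If $1\le k\le n$ and $d\ge6n$, the two laws of the data are within total variation distance $Cn(Cn/p)^{k/4}$.*

*Proof.* Change the observations from $\pi_-$ to $\pi_+$ one at a time. It suffices to bound the effect of changing observation $i$ by $C(Cn/p)^{k/4}$.

Let $\mathcal G$ be generated by the other observations and the numbers $\eta_j=w^TZ_j'$, $j\ne i$. Let $L$ be the span of these $Z_j'$, and let $w_L$ be the projection of $w$ onto $L$. Then $w_L$ is $\mathcal G$-measurable. By rotation invariance, given $\mathcal G$, the vector $w-w_L$ is uniform on a sphere in $L^\perp$.

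Given $w$, we have $Z_j'=\eta_jw+N_j$. The $N_j$ are independent $N(0,(1+\sigma^2)I)$ vectors in $w^\perp$, independent of $\eta=(\eta_j)_{j\ne i}$. Let $N$ have columns $N_j$. Then

$$|w_L|^2=\sup_{x\in L\setminus\{0\}}\frac{(w^Tx)^2}{|x|^2}\le\eta^T(N^TN)^{-1}\eta .$$

By the standard Wishart identity, the last quantity is distributed as $|\eta|^2/\{(1+\sigma^2)\chi^2_{d-n+1}\}$, with independent numerator and denominator.

The moment assumption gives $Ee^{c|\eta|^2}\le e^n$, so $E|\eta|^{2k}\le(Cn)^k$. Also $E(\chi^2_\nu)^{-k}\le(\nu-2k)^{-k}$ for $\nu>2k$. Thus $E|w_L|^{2k}\le(Cn/p)^k$. If $\tilde w$ is a conditionally independent copy of $w$ given $\mathcal G$, the usual moment bound on the sphere gives

$$\|w^T\tilde w\|_k\le Cn/p+C\sqrt{k/p}\le C\sqrt{n/p}.\tag{5.10}$$

The pair $o=(X_1,Y)$ has the same law under $\pi_+$ and $\pi_-$. Let $f_\pm(\cdot\mid o)$ be the conditional density of $\xi$ plus independent $N(0,\sigma^2)$ noise, and put $u_o=(f_+-f_-)/\phi_{1+\sigma^2}$. In $L^2(\phi_{1+\sigma^2})$, the function $u_o$ is orthogonal to all polynomials of degree below $k$. Its squared norm has expectation at most $C$, by Jensen's inequality and

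$$\int\frac{\phi_{\sigma^2}(z-\xi)^2}{\phi_{1+\sigma^2}(z)}\,dz=C\exp\Big(\frac{\xi^2}{2+\sigma^2}\Big).$$

Given $w$ and $o$, the two densities of $Z_i'$ relative to $N(0,(1+\sigma^2)I_d)$ differ by $u_o(w^Tz)$. Let $u_{o,j}$ be the orthonormal Hermite coefficients of $u_o$. After averaging over $w$ given $\mathcal G$, the squared $L^2$ norm of this difference is

$$\sum_{j\ge k}u_{o,j}^2\,E[(w^T\tilde w)^j\mid\mathcal G]\le\Big(\sum_ju_{o,j}^2\Big)E[|w^T\tilde w|^k\mid\mathcal G].$$

Since $o$ is independent of $\mathcal G$, the Cauchy–Schwarz inequality and (5.10) give the required bound. $\square$

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound we may assume that $n$ exceeds a fixed constant, because the minimax risk is nonincreasing in $n$.

*Two hypotheses.* Let $k$ be the smallest multiple of four with $k\ge A/\varrho_{n,p}$, where $A$ is a large constant. Let $X_1,e_1,\dots,e_k$ be independent uniform signs, and put

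$$\xi=k^{-1/2}\sum_le_l,\qquad\chi=\prod_le_l,\qquad\nu=\pi\sqrt k/2,\qquad\epsilon=\nu^{-\beta}/2 .$$

Then $\cos(\nu\xi)=\chi$ and $\sin(\nu\xi)=0$, so $\cos\{\nu(y-\xi)\}=\chi\cos(\nu y)$.

Let $\kappa=\min(\tau,1-\tau)$, let $\Phi$ be the standard normal distribution function, and let $\Xi$ be the distribution function of a smooth density supported on $[-1,1]$. Under $\pi_\pm$, give $Y$ the conditional distribution function

$$
\begin{aligned}
F_\pm(y)={}&\kappa\,\Phi\big(y\mp X_1\epsilon\cos\{\nu(y-\xi)\}\big)+\{\tau-\kappa\Phi(\xi)\}\,\Xi(y-\xi+2)\\
&+\{1-\tau-\kappa+\kappa\Phi(\xi)\}\,\Xi(y-\xi-2).
\end{aligned}
$$

The three weights are nonnegative and sum to one. The argument of $\Phi$ in the first term has derivative at least $1/2$ in $y$, since $\epsilon\nu\le1/2$. So $F_\pm$ is a distribution function.

Let $t\in[\epsilon\cos(1/2),\epsilon]$ solve $t=\epsilon\cos(\nu t)$. Substitution gives $F_\pm(\xi\pm tX_1)=\tau$. Under (5.9), the linear quantile model therefore holds with $\theta_0=(\pm t,w)$, and $t^2\ge ck^{-\beta}$.

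*The conditions.* Condition (C1) holds uniformly in $k$ and $p$. So does (C2), because $\epsilon\cos(\nu\,\cdot)$ has bounded Hölder norm of order $\beta$. The conditional density at the quantile is at least $\kappa\phi_1(\xi)/2$. Hence

$$H(\theta_0)\succeq(\kappa/2)\,E[\phi_1(\xi)XX^T]\succeq cI.$$

For the last inequality, the eigenvalues of the expectation are $E\phi_1(\xi)$ and $E\xi^2\phi_1(\xi)$. They are bounded below because $E\xi^2=1$ and $E\xi^4\le3$. Both hypotheses thus lie in $\mathcal Q_p$ for every $w$, once $K$ is large.

*Distance between the hypotheses.* We have

$$F_+(y)-F_-(y)=\kappa X_1\chi\,\{\Phi(y-\epsilon\cos\nu y)-\Phi(y+\epsilon\cos\nu y)\}.$$

So $\pi_+-\pi_-$ is the product of two signed measures. One is a measure in $(X_1,Y)$ of total mass at most one in absolute value. The other is $\mu(\cdot)=E[\chi I(\xi\in\cdot)]$. Since $E(\chi\xi^j)=0$ for $j<k$, the moments required in Lemma 4 match. Its tail condition follows from $Ee^{z\xi}\le e^{z^2/2}$.

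Suppose first that $p\ge C_6n$, with $C_6$ large. Lemma 4 bounds the distance between the two mixtures over $w$ by $Cn(n/p)^{k/8}$. This is at most $1/2$ for large $A$, because $k\log(p/n)\ge cA\log n$.

Suppose next that $p<C_6n$, and fix $w$. The distance is at most $n\int|\mu*\phi_{\sigma^2}|$. The Fourier transform of $\mu$ is $\{\mathbf i\sin(z/\sqrt k)\}^k$, so Plancherel's identity gives

$$\int(\mu*\phi_{\sigma^2})^2\le C\Big(\sup_x\,e^{-\sigma^2x^2/2}\sin^2x\Big)^k\le Ce^{-ck}.$$

For every $M>0$, the Cauchy–Schwarz and Chebyshev inequalities then give

$$\int|\mu*\phi_{\sigma^2}|\le C\sqrt M\,e^{-ck/2}+(1+\sigma^2)/M^2.$$

Taking $M=e^{ck/2}$ makes this exponentially small in $k$. Here $k\ge cA\log n$, so the distance is again at most $1/2$ for large $A$.

In both cases, Le Cam's two-point inequality bounds the minimax risk below by $ct^2\ge c\varrho_{n,p}^\beta$. $\square$

*Proof of Theorem 3.* Sufficiency follows from Theorem 1. For necessity, suppose that $p\ge n^{1+\delta}$ along a subsequence, for some $\delta>0$. Fix an integer $k>\max(2,4/\delta)$.

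The $2k$ functions $x^j$ and $x^j\Lambda(x)$, $0\le j<k$, are linearly independent on $[-1,1]$, because $\Lambda$ is not rational. Let $f_0=1/2$ on this interval. We seek $f_t$ such that $f_t-f_0$ lies in their span and

$$\int x^jf_t=\int x^jf_0,\qquad\int x^j\Lambda(x+t)f_t=\int x^j\Lambda(x)f_0\qquad(0\le j<k).$$

This is a linear system whose matrix is continuous in $t$ and is a nonsingular Gram matrix at $t=0$. It has a solution for small $|t|$, and $f_t\to f_0$ uniformly as $t\to0$. Fix $t\in(0,1)$ so small that $f_t$ and $f_{-t}$ are densities. This choice does not depend on $n$.

Under $\pi_\pm$, let $X_1$ be a uniform sign. Given $X_1$, let $\xi$ have density $f_{\pm tX_1}$, and let $P(Y=1\mid X_1,\xi)=\Lambda(\xi\pm tX_1)$. Then (5.9) is a logistic model with $\theta_0=(\pm t,w)$.

Conditions (C1) and (C2) hold for large $K$. Since $k\ge3$, the matched moments give $E(XX^T)\succeq I/3$. Also $|X^T\theta_0|\le2$, so (C3) holds with a constant that does not depend on $k$.

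The hypotheses of Lemma 4 hold by construction. Along the subsequence, the distance between the two mixtures is at most $Cn(Cn^{-\delta})^{k/4}$, which tends to zero. The two values of $\theta_{01}$ remain $2t$ apart, so no estimator is uniformly consistent. $\square$
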